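\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\nxt}{\operatorname{next}}

\title{Online Uniprocessor Scheduling of Sporadic Segmented
Self-Suspending Tasks with Constrained Deadlines:
Logarithmic Speedup Suffices, Constant Speedup Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timing anomalies of segmented self-suspending tasks can be eliminated by taking the release time or the priority of each segment from a nominal schedule.
Computing that schedule offline requires all job releases to be known.
For sporadic tasks, the known speedup guarantees use the same segment offsets in every job, and the best factor for tasks with $M$ computation segments is $M^2$.
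In this work, we choose the offsets online, for each job individually.
We consider constrained-deadline tasks on one preemptive processor, where a higher speed shortens computation but not suspension.
We give a deterministic, anomaly-free scheduler and a polynomial-time test with speedup factor $O(\log M)$, whatever the number of tasks and the range of their periods.
We also prove that every online scheduler has speedup factor $\Omega(\sqrt{\log M}/\log\log M)$ relative to schedules that know the releases in advance, even for implicit deadlines and a common minimum inter-arrival time.
Hence the optimal factor is $(\log M)^{\Theta(1)}$, and no constant factor exists.
In contrast, confining segments to the same windows in every job costs a factor $\Theta(M)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A real-time job that offloads work to an accelerator or waits for a device leaves the processor and resumes later.
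Such \emph{self-suspension} invalidates much of classical uniprocessor scheduling theory~\cite{review}.
Deciding feasibility becomes NP-hard, and schedules exhibit \emph{timing anomalies}: a job that computes or suspends for less than its worst case can make another job miss its deadline~\cite{ridouard}.

Lin et al.~\cite{lin} eliminate these anomalies for periodic segmented tasks.
They record a \emph{nominal schedule}, in which all computations and suspensions take their maximum time, and use it to enforce release times or to assign priorities at runtime.
Unlike earlier enforcement mechanisms, their treatments give each job its own segment offsets.
They do, however, need a fixed release pattern.

For \emph{sporadic} tasks there is no such pattern, and the quality of a scheduler is measured by its \emph{speedup factor}.
This is the processor speed at which it meets all deadlines of every task set that is feasible at unit speed.
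With one suspension per job and implicit deadlines, a factor of $3$ is known~\cite{chenliu,seifda}.
With $M$ computation segments, the best guarantee we are aware of is the factor $M^2$ of Huang and Chen~\cite{huangchen}.

This raises two questions.
Can the per-job offsets of Lin et al.\ be chosen online, and how much do they gain?
Does a constant speedup compensate for not knowing the release pattern?
In this work, we answer both for constrained-deadline tasks on a preemptive uniprocessor, when suspensions are not sped up.

\textbf{Contributions}:
\begin{itemize}
\item We show that executing each segment in the same window, relative to the release of its job, has optimal speedup factor $\Theta(M)$ (Theorem~\ref{thm:static}).
\item We construct per-job windows online and obtain speedup factor $O(\log M)$ (Theorem~\ref{thm:upper}).
The scheduler is deterministic and free of timing anomalies.
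It uses polynomial time per job and polynomial memory, and it comes with a polynomial-time test.
It tolerates release jitter if jobs carry their expected release times.
For this test, the order $\log M$ is best possible (Theorem~\ref{thm:gap}).
\item We prove that every online scheduler, even one with unlimited computing power, has speedup factor $\Omega(\sqrt{\log M}/\log\log M)$ (Theorem~\ref{thm:lower}).
Knowing the release pattern is therefore worth more than any constant speedup.
\end{itemize}

The two general bounds do not match: they leave a roughly quadratic gap.
The constant in the upper bound is large, and we make no claim about acceptance ratios for small $M$.

\section{System Model and Background}\label{sec:model}

Section~\ref{sec:tasks} introduces the tasks, Section~\ref{sec:speed} the schedulers, and Section~\ref{sec:test} the test.
Table~\ref{tb:notation} lists the notation used throughout.
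Logarithms are to base $2$, and all hidden constants are absolute.

\begin{table}[tb]
\caption{Notation}\label{tb:notation}
\centering
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\ \midrule
$M$ & bound on the number of segments per job\\
$C_i^j$, $S_i^j$ & WCET of segment $j$, maximum suspension after it\\
$C_i$, $U_i$ & total WCET and utilization of task $\tau_i$\\
$D_i$, $T_i$ & relative deadline, minimum inter-arrival time\\
$\sigma_i$ & slack, i.e., $D_i$ minus the total suspension\\
$a_\gamma$ & anchor of segment $\gamma$\\
$[r_\gamma,e_\gamma)$ & window of segment $\gamma$\\
$d_i(t)$, $g_i(t)$ & demand bounds for one job and for all jobs of $\tau_i$\\
$s$ & processor speed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Self-Suspending Task}\label{sec:tasks}

A task set consists of finitely many tasks with rational parameters.
Task $\tau_i$ releases jobs at nonnegative times that are at least $T_i$ apart.
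A job released at time $r$ must finish by $r+D_i$, where $D_i\le T_i$.
Deadlines are \emph{implicit} if $D_i=T_i$.

Each job has at most $M$ computation segments, where $M\ge2$.
Segment $j=0,1,\dots$ has worst-case execution time (WCET) $C_i^j>0$.
Segment $j+1$ becomes \emph{ready} at most $S_i^j$ time units after segment $j$ finishes.
The behavior is \emph{nominal} if all these bounds are attained.
Let $C_i=\sum_jC_i^j$ and $U_i=C_i/T_i$.

\begin{defn}
The \emph{slack} of $\tau_i$ is $\sigma_i=D_i-\sum_jS_i^j$, which we assume to be positive.
The \emph{offset} of segment $j$ is $\sum_{k<j}S_i^k$.
The \emph{anchor} $a_\gamma$ of a segment $\gamma$ is its offset plus the release time of its job.
\end{defn}

The anchors of a job lie in $[r,r+D_i)$.
If a job with nominal behavior meets its deadline, each segment $\gamma$ is executed within $[a_\gamma,a_\gamma+\sigma_i]$.

Release jitter needs no separate treatment.
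Suppose that a job expected at time $r$ arrives by $r+\Jcal_i$ and reveals $r$ when it arrives.
The scheduler can hold it until $r+\Jcal_i$, so the task is equivalent to one without jitter and with relative deadline $D_i-\Jcal_i$.

\subsection{Schedulers and Speedup Factors}\label{sec:speed}

The tasks share one preemptive processor.
At speed $s$, execution times are divided by $s$, and suspension times are unchanged.
A task set is \emph{feasible} if every legal release sequence with nominal behavior has a unit-speed schedule that meets all deadlines.
That schedule may depend on the whole sequence.
An \emph{online} scheduler knows the task set and the past, but not future releases.
It has \emph{speedup factor} $s$ on a class of task sets if, at speed $s$, it meets all deadlines of every feasible set in the class, for all releases and all behaviors.

\subsection{The Demand Test}\label{sec:test}

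Let $d_i(t)$ be the largest total WCET of the segments of \emph{one} job of $\tau_i$ whose anchors lie in a closed interval of length $t$.
Let $g_i(t)=2d_i(t)+U_it$.
The following conditions are in the spirit of the necessary conditions in~\cite{chenliu,huangchen}.

\begin{defn}\label{def:test}
A task set passes the \emph{demand test} if $C_i\le\sigma_i$ for all $i$, if $\sum_iU_i\le1$, and if
\[
\sum_{i:\,\sigma_i\le t}d_i(t)\le2t\qquad\text{for all }t>0.
\]
\end{defn}

\begin{lemma}\label{lem:test}
The demand test can be evaluated in polynomial time, and every feasible task set passes it.
The segments of all jobs of $\tau_i$ that are anchored in a closed interval of length $t$ have total WCET at most $g_i(t)$.
If the test is passed, then
\begin{equation}\label{eq:demand}
\sum_{i:\,\sigma_i\le t}g_i(t)\le5t\qquad\text{for all }t>0.
\end{equation}
\end{lemma}

\begin{proof}
The sum in Definition~\ref{def:test} increases only when $t$ is a slack or a difference of two offsets of one task, so it suffices to check these values.
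The first two conditions are clearly necessary.
For the third, release one job per task so that the intervals attaining $d_i(t)$ coincide.
The counted work must then be executed within $2t$ time units.

The intervals $[r,r+T_i)$ of the jobs of $\tau_i$ are disjoint.
At most $t/T_i$ of them are contained in a given interval of length $t$, and at most two others meet it.
This gives the bound $g_i(t)$.
Summing over the tasks gives~\eqref{eq:demand}.
\end{proof}

\section{Timing Anomalies and Enforcements}\label{sec:enforce}

The following results are the closest to ours.
\begin{itemize}
\item \emph{Fixed relative deadlines} and \emph{release enforcement}~\cite{chenliu,seifda,huangchen,peng} assign each segment a window that is the same in all jobs of its task.
Recent work on processor--accelerator platforms follows the same design~\cite{wang}.
\item \emph{Segment release time enforcement} and \emph{segment priority modification}~\cite{lin} treat every job individually, for a known release pattern.
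\item Other \emph{speedup results} concern different models.
Chen~\cite{chen16} shows that common policies have unbounded factors under dynamic self-suspension.
Chen et al.~\cite{newold} give constant factors for frame-based tasks with one suspension.
\end{itemize}

We describe enforcement in terms of windows.

\begin{defn}\label{def:windows}
A \emph{window assignment} gives every segment $\gamma$ of every task $\tau_i$ a nonempty window $[r_\gamma,e_\gamma)\subseteq[a_\gamma,a_\gamma+\sigma_i]$.
Within a job, window $j+1$ must start at least $S_i^j$ after window $j$ ends.
The assignment is \emph{online} if each window is fixed by time $a_\gamma$, using only the job releases so far.
It has \emph{demand at most $s$} if, for every interval $I$, the segments whose windows lie in $I$ have total WCET at most $s|I|$.
\end{defn}

The dispatcher \emph{admits} a segment at some time when it is ready and its window is known.
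It does so at the latest at the maximum of $r_\gamma$ and the ready time.
Among the admitted unfinished segments, it executes the one with the smallest $e_\gamma$, breaking ties in a fixed way.
Latest admission corresponds to the release time enforcement of~\cite{lin}, and earliest admission to the priority modification.
The proof below is the standard argument for earliest-deadline-first scheduling.

\begin{lemma}\label{lem:dispatch}
Given an online window assignment of demand at most $s$, the dispatcher at speed $s$ finishes every segment $\gamma$ by $e_\gamma$, for all actual execution and suspension times.
In particular, it meets all deadlines.
With latest admission, reducing execution or suspension times never increases a finishing time.
\end{lemma}

\begin{proof}
Suppose that $e$ is the smallest window end that is missed.
Call $\gamma$ \emph{urgent} if $e_\gamma\le e$.
The predecessor of an urgent segment finishes in time, so every urgent segment $\gamma$ is admitted by $r_\gamma$.
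Let $t<e$ be minimal such that, throughout $[t,e)$, some admitted urgent segment is unfinished.
During $[t,e)$ the processor continuously executes urgent segments.
By minimality, each of these segments, and the one that is late, was admitted no earlier than $t$.
Their windows therefore lie in $[t,e)$, and their total WCET exceeds $s(e-t)$.
This is a contradiction.

With latest admission, every segment is admitted exactly at $r_\gamma$.
The segments thus act as independent preemptive jobs with fixed release times and priorities.
The finishing times of such jobs are monotone in their execution times~\cite{haliu}.
\end{proof}

Call windows \emph{static} if their positions relative to the job release are the same for all jobs of a task.

\begin{thm}\label{thm:static}
Every task set that passes the demand test has static windows of demand at most $5(M+1)$.
For every $M\ge2$, some feasible implicit-deadline task set needs speed at least $M/2$ if segments must be executed within static windows.
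\end{thm}

\begin{proof}
Give segment $j$ the window $a_\gamma+[j\sigma_i/M,(j+1)\sigma_i/M)$.
If this window lies in a given interval of length $t$, then $\sigma_i\le Mt$, and the anchor lies in a fixed interval of length $(M+1)t$.
Now apply~\eqref{eq:demand}.

For the second claim, take $M$ identical tasks with $M$ unit segments, suspensions $M-1$, and $D_i=T_i=M^2+1$.
Reserve the slots $[i+kM,i+kM+1)$, $k\in\Zbb$, for $\tau_i$.
A job waits less than $M$ for its first slot and never waits again, so the set is feasible.
The window lengths of a job sum to at most $\sigma_i=2M$, so each task has a window of length at most $2$.
Release one job per task so that these windows start together.
Then $M\le2s$.
\end{proof}

\section{Treatment: Choosing the Windows Online}\label{sec:upper}

In this section, we fix a task set that passes the demand test and construct an online window assignment of demand $O(\log M)$.

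Our starting point is to delay each job by a random amount, as in packet routing and job-shop scheduling~\cite{lmr,ssw}.
A hard real-time system runs indefinitely, so the delays have to be chosen deterministically.
Exponential potentials are the usual tool~\cite{raghavan,aspnes}.
For jobs that come and go, however, their guarantees depend on the range of job durations~\cite{temporary,predictions}.
Intuitively, each job adds some potential, and a sequence of overlapping jobs can hand it on indefinitely.

We stop this by cutting each job into pieces that choose their delays separately.
Every further piece consumes slack, so the cuts must be few.
Section~\ref{sec:bins} turns the problem into one of load balancing.
Section~\ref{sec:planner} bounds the load in terms of the longest chain of overlapping pieces.
Section~\ref{sec:cuts} shows how to keep these chains short, and Section~\ref{sec:stages} combines the parts.

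\subsection{From Windows to Loads}\label{sec:bins}

Segment $j$ of $\tau_i$ receives a window of length
\[
\ell_i^j=\frac{\sigma_i}{4}\Bigl(\frac{C_i^j}{C_i}+\frac1M\Bigr),
\]
starting at $r_\gamma=a_\gamma+\sum_{k<j}\ell_i^k+x_\gamma$.
The lengths sum to at most $\sigma_i/2$.
Hence any \emph{shifts} $x_\gamma\in[0,\sigma_i/2]$ that are nondecreasing along each job yield a window assignment.

Let $w_i=g_i(\sigma_i)/\sigma_i$ be the \emph{weight} of $\tau_i$.
Since $C_i\le\sigma_i$ and $w_i\ge2C_i^j/\sigma_i$, we have
\begin{equation}\label{eq:density}
C_i^j/\ell_i^j\le\min\{4,\,2Mw_i\}.
\end{equation}

A \emph{band} consists of the tasks with $\sigma_i\in((4M)^{k-1},(4M)^k]$ for one integer $k$.
By~\eqref{eq:demand}, the tasks with $\sigma_i\in(t/2,t]$ have total weight at most $10$.
A band therefore has total weight at most
\[
W=10\lceil\log(4M)\rceil.
\]

Bands are planned independently.
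Fix one, and choose the time unit so that $1/(4M)<\sigma_i\le1$ for its tasks.
All windows then have length at least $\delta=1/(16M^2)$.
For integers $z$ and $k$, call $[z,z+1)$ \emph{slot} $z$, and call $[k\delta,(k+1)\delta)$ an \emph{atom}.

A \emph{bin of slot $z$} is a pair $(z,A)$, where $A\subseteq[z,z+2)$ is an atom.
A segment $\gamma$ with WCET $C_\gamma$ and window length $\ell_\gamma$, anchored in slot $z$, puts the \emph{load}
\[
\frac{C_\gamma}{\ell_\gamma}\cdot\frac{|[r_\gamma,e_\gamma)\cap A|}{\delta}
\]
on the bin $(z,A)$.
It puts no load on bins of other slots.
The slots that contain the anchors of one job have at most $V=32M^3$ bins in total.
The windows of one job are disjoint, so~\eqref{eq:density} also bounds the load that a whole job puts on a bin.

\begin{lemma}\label{lem:bins}
If every bin of every band has total load at most $L$, then the window assignment has demand at most $10+12L$.
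\end{lemma}

\begin{proof}
Consider the windows inside an interval $I$ of length $t$.
Those of tasks with $\sigma_i\le t$ have their anchors in an interval of length $2t$, and contribute at most $10t$ by~\eqref{eq:demand}.
Tasks with $\sigma_i>4Mt$ have no window short enough.
The remaining tasks belong to at most two bands.
If such a band has a window in $I$, then $I$ is at least as long as an atom of that band.
The atoms meeting $I$ thus have total length at most $3t$.
Each atom belongs to two bins, so the band contributes at most $6Lt$.
\end{proof}

For an integer $p\ge1$, let $X_i(p)=\delta\Zbb\cap[0,\sigma_i/(4p)]$.

\begin{lemma}\label{lem:smooth}
Consider any set of segments of jobs of $\tau_i$.
Suppose that each shift is a fixed number plus a uniformly random element of $X_i(p)$, and always lies in $[0,\sigma_i/2]$.
Then the expected load of these segments on any bin is at most $8pw_i$.
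\end{lemma}

\begin{proof}
The translates of an atom by multiples of $\delta$ are disjoint.
Hence the loads that $\gamma$ puts on a bin, summed over all elements of $X_i(p)$, total at most $C_\gamma/\delta$.
As $|X_i(p)|\ge\sigma_i/(4p\delta)$, its expected load is at most $4pC_\gamma/\sigma_i$.
Only segments anchored in an interval of length $\sigma_i+\delta\le2\sigma_i$ can reach the atom.
Their total WCET is at most $2g_i(\sigma_i)=2w_i\sigma_i$.
\end{proof}

\subsection{Planning Pieces of Jobs}\label{sec:planner}

A \emph{piece} of a job is an interval $P=[\alpha_P,\beta_P)$ that starts no earlier than the job release, ends at an integer, and contains an anchor of the job.
It stands for the segments of the job anchored in it.
Let $E_P$ be the set of bins of the slots containing these anchors, so that $|E_P|\le V$.

A \emph{planner} receives pieces in order of nondecreasing $\alpha_P$.
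At time $\alpha_P$, it must choose one of finitely many options $\omega$ for $P$.
Option $\omega$ adds a load $f_{P,\omega}(\xi)\in[0,F]$ to each bin $\xi\in E_P$, and none to other bins.
Let $\bar f_P$ be the average of $f_{P,\omega}$ over the options.

The planner keeps a potential $\Phi(\xi)$ for each bin, initially $1$.
Choosing $\omega$ multiplies $\Phi(\xi)$ by
\begin{equation}\label{eq:update}
\frac{1+f_{P,\omega}(\xi)/F}{1+\bar f_P(\xi)/F}.
\end{equation}
The planner chooses an option that minimizes the resulting sum $\sum_{\xi\in E_P}\Phi(\xi)$.

\begin{defn}
A \emph{chain} is a sequence of distinct pieces, listed in planning order, in which each piece begins before its predecessor in the sequence ends.
\end{defn}

\begin{lemma}\label{lem:planner}
If every chain has at most $H$ pieces, then the total load that the planner adds to a bin $\xi$ is at most
\[
\tfrac32\sum_P\bar f_P(\xi)+F\log(1+VH).
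\]
\end{lemma}

\begin{proof}
The factor~\eqref{eq:update} has average $1$ over the options.
Therefore, planning $P$ does not increase $\sum_{\xi\in E_P}\Phi(\xi)$.
Call $\max\{\Phi(\xi)-1,0\}$ the \emph{excess} of $\xi$.
It lies between $\Phi(\xi)-1$ and $\Phi(\xi)$.
Hence planning $P$ increases the total excess of $E_P$ by at most $V$.

Let $\Psi(P)$ be the total excess of all bins of slots $z\ge\lfloor\alpha_P\rfloor$, just after $P$ is planned.
These bins include $E_P$.
Let $P'$ be the last piece planned before $P$ with $\beta_{P'}>\alpha_P$.
Every piece planned in between ends by $\alpha_P$, and thus by $\lfloor\alpha_P\rfloor$.
It changes none of the bins counted in $\Psi(P)$.
Since $\alpha_{P'}\le\alpha_P$, we obtain
\[
\Psi(P)\le\Psi(P')+V.
\]
If there is no such $P'$, then $\Psi(P)\le V$ for the same reason.
Iterating the step from $P$ to $P'$ traces a chain backwards, so $\Psi(P)\le VH$.
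Consequently, $\Phi(\xi)\le1+VH$ at all times.

Let $L$ be the load added to $\xi$, and let $\bar L=\sum_P\bar f_P(\xi)$.
Since $2^x\le1+x\le e^x$ for $x\in[0,1]$, we have $\Phi(\xi)\ge2^{L/F}e^{-\bar L/F}$.
Taking logarithms and using $\log e<3/2$ proves the lemma.
\end{proof}

\subsection{Cutting Jobs into Pieces}\label{sec:cuts}

Let $G_i$ be the smallest power of two that is at least $\max\{1,D_i\}$.
A \emph{$G$-cell} is an interval $[kG,(k+1)G)$ with $k\in\Zbb$.
Let $\nxt(r,G)$ be the smallest multiple of $G$ greater than $r$.
We cut a job where it first meets increasingly coarse grids.
Different tasks have to choose their grids consistently, in the following sense.

\begin{defn}\label{def:scheme}
A \emph{cutting scheme} for a set of tasks consists of:
\begin{enumerate}
\item a finite family $\Lcal$ of intervals $(u,v]\subseteq(0,1]$, called \emph{types}, that contains $(0,1]$ and in which any two members are nested or disjoint;
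\item a nondecreasing function $G\colon(0,1]\to\{1,2,4,\dots\}$;
\item for each task $\tau_i$, points $0=y_0<y_1<\dots<y_p$ with $G(y_p)=G_i$ and $(y_{k-1},y_k]\in\Lcal$ for all $k$.
\end{enumerate}
We say that $\tau_i$ \emph{uses} these $p$ types.
The number of tasks that use a type $\nu$ is $N(\nu)$.
\end{defn}

The anchors of a job of $\tau_i$ released at $r$ lie in the interval $[r,\nxt(r,G_i)+G_i)$.
We cut this interval at the times $\nxt(r,G(y_k))$ for $k=1,\dots,p$.
For $k\le p$, the $k$-th part has type $(y_{k-1},y_k]$.
The last part also has type $(y_{p-1},y_p]$.
By construction:
\begin{itemize}
\item[($*$)] A part of type $(u,v]$ lies in one $G(v)$-cell. If $u>0$, it begins at a multiple of $G(u)$.
\end{itemize}

We allow up to eight \emph{extra cuts} per job, at times $\nxt(r,G')$ with $G'\in\{1,2,4,\dots,G_i\}$.
Both halves of a split part keep its type.
This preserves~($*$).
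Indeed, an extra cut cannot split the last part, and if it splits a part beginning at $\nxt(r,G(u))$, then $G'>G(u)$.

The pieces of the job are the parts that contain an anchor.
A job has at most ten pieces of any one type.
Pieces that begin at the same time are planned in order of decreasing right endpoint of their types.

\begin{lemma}\label{lem:chains}
For a cutting scheme for $K$ tasks of one band, every chain has at most
\[
6MK\,|\Lcal|\,\max\prod_k\bigl(1+30N(\nu_k)\bigr)
\]
pieces, where the maximum is over all sequences $\nu_1\supsetneq\nu_2\supsetneq\cdots$ in $\Lcal$.
\end{lemma}

\begin{proof}
Under inclusion, $\Lcal$ is a rooted tree.
For $\nu=(u,v]$, let $H(\nu)$ be one plus the largest length of a chain all of whose types are contained in $\nu$.
Each piece of such a chain lies in a $G(v)$-cell, and consecutive pieces intersect.
Thus the whole chain lies in one $G(v)$-cell.

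\textbf{Case $G(v)=1$:}
The cell is a slot.
Each job has at most one piece in it.
As $T_i>1/(4M)$, at most $4M+2$ jobs per task have an anchor in it.
Hence $H(\nu)\le6MK$.

\textbf{Case $G(v)>1$:}
A task that uses $\nu$ satisfies $G(v)\le G_i<2T_i$.
At most three of its jobs have an anchor in the cell.
The chain therefore contains at most $30N(\nu)$ pieces of type $\nu$.
Deleting them leaves at most $1+30N(\nu)$ subchains, in which every type is contained in a child of $\nu$.

Such a subchain never moves from one child to a child further right.
To see this, suppose that $P'$ follows $P$, that the type of $P$ lies in the child $(u_1,v_1]$, and that the type of $P'$ lies to the right of $v_1$.
By~($*$), $P$ lies in one $G(v_1)$-cell, and $\alpha_{P'}$ is a multiple of $G(v_1)$.
Since $\alpha_P\le\alpha_{P'}<\beta_P$, it follows that $\alpha_{P'}=\alpha_P$.
But then $P'$ is planned before $P$, a contradiction.

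Each subchain thus has at most $\sum_\mu(H(\mu)-1)$ pieces, where $\mu$ ranges over the children of $\nu$.
We obtain
\[
H(\nu)\le\bigl(1+30N(\nu)\bigr)\max\Bigl\{1,\sum_\mu H(\mu)\Bigr\}.
\]
Induction from the leaves to the root proves the lemma.
\end{proof}

This bound does not involve the periods.
We apply it to two schemes.
Both split a prefix according to the digits of its length, a device familiar from dynamic data structures~\cite{bentleysaxe}.

\begin{lemma}\label{lem:coarse}
Any $K$ tasks of one band have a cutting scheme in which each task uses at most eight types, and whose longest chain has length $H$ with $\log H=O(K^{1/8}\log(2K)+\log M)$.
\end{lemma}

\begin{proof}
Sort the tasks by $G_i$, and let $b=\lceil(K+1)^{1/8}\rceil$.
Give the $k$-th task the point $k/b^8$.
Let $G$ be a nondecreasing step function with values in $\{1,2,4,\dots\}$ that equals $G_i$ at the point of $\tau_i$.
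The points $y_1<\dots<y_p$ of a task are the distinct nonzero truncations of the base-$b$ expansion of its point.
Let $\Lcal$ consist of $(0,1]$ and the types used.

Each type used has the form $(cb^{1-j},\,cb^{1-j}+db^{-j}]$ with integers $c\ge0$, $1\le d<b$, and $1\le j\le8$.
Two such intervals with the same $j$ are nested or disjoint.
An interval with index $j$ is a union of grid intervals of length $b^{-j}$, and an interval with a larger index lies within one such grid interval.
So any two types are nested or disjoint, and a strictly nested sequence has at most $8b$ members.
Now apply Lemma~\ref{lem:chains} with $N(\nu)\le K$ and $|\Lcal|\le8K+1$.
\end{proof}

\begin{lemma}\label{lem:fine}
Consider tasks $\tau_i$ of one band with distinct indices $i\in[2^8,2M^4]$.
They have a cutting scheme in which $\tau_i$ uses $O(i^{1/4})$ types, and whose longest chain has length $H$ with $\log H=O(\log M)$.
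\end{lemma}

\begin{proof}
Give $\tau_i$ a half-open interval of length $1/(2i^2)$.
Place these intervals side by side in $(0,1]$, in order of $G_i$.
Let $G=G_i$ on the interval of $\tau_i$, and let $G=\max_iG_i$ on the rest.

Call the integers $\lceil(13/12)^k\rceil$, $k\ge0$, \emph{layers}.
Consecutive layers $\lambda<\lambda'$ satisfy
\begin{equation}\label{eq:layers}
\lambda'\le\tfrac{13}{12}\lambda+1.
\end{equation}
The types of layer $\lambda$ are the dyadic intervals $(c2^{-\lambda},(c+1)2^{-\lambda}]$.
Again, $\Lcal$ consists of $(0,1]$ and the types used.

Fix $\tau_i$, and let $\eta=\log i\ge8$.
Let $\lambda^-$ be the largest layer that is at most $\eta/4$.
Let $\lambda^+$ be the smallest layer that is at least $2\eta+1$.
The interval of $\tau_i$ contains a multiple $y$ of $2^{-\lambda^+}$.
Cover $(0,y]$ from left to right, using as many types of layer $\lambda^-$ as fit, then as many of the next layer as fit, and so on up to $\lambda^+$.

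The first layer supplies at most $2^{\eta/4}=i^{1/4}$ types.
Every layer below $\lambda^+$ is less than $3\eta$.
By~\eqref{eq:layers}, each later layer therefore supplies at most $2^{\eta/4+1}$ types.
The number of layers in $(\eta/4,3\eta)$ is bounded by a constant.
Thus $\tau_i$ uses $O(i^{1/4})$ types.

If $\tau_i$ uses a type of layer $\lambda$, then $\lambda\ge\lambda^-$, and~\eqref{eq:layers} gives $\eta/4<\frac{13}{12}\lambda+1$.
Hence $\eta\le9\lambda$.
It follows that $N(\nu)\le2^{9\lambda}$ for every type $\nu$ of layer $\lambda$.
A strictly nested sequence has at most one type per layer, and no task uses $(0,1]$.
The layers grow geometrically, and the largest one used is $O(\log M)$, so their sum is $O(\log M)$.
The product in Lemma~\ref{lem:chains} is therefore $M^{O(1)}$, and so are $K$ and $|\Lcal|$.
\end{proof}

\subsection{Combining a Coarse and a Fine Shift}\label{sec:stages}

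Neither scheme suffices alone.
The first allows long chains.
The second divides the slack among many pieces, which inflates the expected load in Lemma~\ref{lem:smooth}.
We therefore write each shift as the sum of a \emph{coarse} and a \emph{fine} part.

Number the tasks of the band by nonincreasing weight, so that $w_i\le W/i$.
The \emph{first group} consists of the tasks with $i\le W^4$.
For each $K=2^kW^4$ with $k\ge0$, \emph{group $K$} consists of the tasks with $K<i\le2K$.
The tasks of group $K$ are called \emph{refined} if $K<M^4$.
Tasks of the first group are not refined.

\begin{itemize}
\item \textbf{Coarse stage}:
Each group has its own planner and its own scheme from Lemma~\ref{lem:coarse}.
A job has at most nine pieces.
Its piece number $k=0,1,\dots$ chooses $\omega\in X_i(9)$, and the segments of this piece receive the coarse part $k\sigma_i/36+\omega$.
\item \textbf{Fine stage}:
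All refined tasks share one further planner.
They are cut according to Lemma~\ref{lem:fine}, with the coarse cuts as extra cuts.
A job of $\tau_i$ has at most $q_i=O(i^{1/4})$ pieces.
Its piece number $k=0,1,\dots$ chooses $\omega\in X_i(q_i)$, and the segments of this piece receive the fine part $k\sigma_i/(4q_i)+\omega$.
For tasks that are not refined, the fine part is $0$.
\end{itemize}

In the coarse stage, $f_{P,\omega}$ is the \emph{expected} load of the segments of $P$ when their fine options, if any, are uniformly random.
It can be computed at time $\alpha_P$, because the cuts of a job depend only on its task and its release time.
In the fine stage, $f_{P,\omega}$ is the actual load.
Every fine piece lies within a coarse piece.
At equal times the coarse planners act first, so the coarse part is known when a fine piece is planned.

Each of the two parts is nondecreasing along a job and lies in $[0,\sigma_i/4]$.
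Both are fixed by time $a_\gamma$.
Thus we have defined an online window assignment.

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ with the following property.
Let a sporadic constrained-deadline task set with at most $M\ge2$ segments per job pass the demand test.
Then the above scheduler meets all its deadlines on one preemptive processor of speed $c\log M$, for all legal releases and all actual execution and suspension times.
In particular, its speedup factor is $O(\log M)$.
With latest admission, it has no timing anomalies.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:test},~\ref{lem:dispatch} and~\ref{lem:bins}, it suffices to show that every bin $\xi$ receives load $O(W)$.

We first apply Lemma~\ref{lem:planner} to the coarse planners.
Condition on the fine options and use Lemma~\ref{lem:smooth} with $p=9$.
This shows that the averages $\bar f_P(\xi)$ of all coarse pieces of the band sum to at most $72W$.
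It remains to add up the terms $F\log(1+VH)$ of the groups.

For the first group, we can take $F=4$ by~\eqref{eq:density}.
Lemma~\ref{lem:coarse} gives
\[
\log(1+VH)=O(\sqrt W\log W+\log M)=O(W).
\]

In group $K$, we have $\log M\le W\le K^{1/4}$, and hence $w_i\le K^{-3/4}$.
If its tasks are refined, Lemma~\ref{lem:smooth} applied to the fine options gives $f_{P,\omega}\le8q_iw_i=O(K^{-1/2})$.
Otherwise $M\le K^{1/4}$, and~\eqref{eq:density} gives $f_{P,\omega}\le2Mw_i\le2K^{-1/2}$.
In both cases we can take $F=O(K^{-1/2})$.
Lemma~\ref{lem:coarse} gives $\log(1+VH)=O(K^{1/4})$.
The group thus contributes $O(K^{-1/4})$, and these contributions form a geometric series.

Altogether, the loads $f_{P,\omega}(\xi)$ chosen by the coarse planners sum to $O(W)$.
For tasks that are not refined, these are the actual loads.
For refined tasks, by linearity of expectation, their sum equals the sum of the averages $\bar f_P(\xi)$ seen by the fine planner.
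For that planner, $F=4$ by~\eqref{eq:density}, and $\log(1+VH)=O(\log M)$ by Lemma~\ref{lem:fine}.
Lemma~\ref{lem:planner} bounds its actual load by $\frac32\cdot O(W)+O(\log M)=O(W)$.
\end{proof}

\section{Application of the Treatment}\label{sec:application}

The treatment is applied in two steps.
\begin{itemize}
\item \textbf{Step 1}: Offline, evaluate the demand test. If it fails, the task set is infeasible at unit speed. Otherwise, compute the bands, the groups and the cutting schemes.
\item \textbf{Step 2}: Online, cut each job when it is released, plan each piece when it begins, and dispatch at speed $c\log M$.
\end{itemize}
For a given processor of unit speed, multiplying all WCETs by $c\log M$ before Step~1 yields a sufficient schedulability test.

A piece has $O(M^2)$ options and affects at most $V$ bins.
A planner stores only those potentials that differ from $1$ and belong to the current or a later slot.
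With $n$ tasks, these stem from $O(nM)$ jobs.
Each potential is a product of $O(nM)$ factors~\eqref{eq:update}, which are rational for rational release times and rational $F$.
The time per job and the memory are therefore polynomial in the encoding length of the task set and of a time stamp.
No hyperperiod table is stored.
As usual, we do not charge the planning time to the processor.

Periodic releases are legal sporadic releases, so the guarantee also holds for periodic tasks that pass the test.
It does not cover task sets that fail the test but are feasible for one particular phasing.
For those, the offline approach of~\cite{lin} remains the appropriate one.

\section{Limits of All Treatments}\label{sec:lower}

We now show that the speed has to grow with $M$.
Section~\ref{sec:streams} introduces jobs that cannot avoid certain instants, at any speed.
Section~\ref{sec:construction} builds a task set from them.
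Section~\ref{sec:feasible} proves that it is feasible, and Section~\ref{sec:adversary} defeats every online scheduler on it.
All jobs have nominal behavior.
Symbols not listed in Table~\ref{tb:notation} are defined anew.

\subsection{Streams}\label{sec:streams}

A \emph{stream} with integer parameters $(A,L,B,Q)$, where $1\le L\le B$, is a sequence of consecutive segments with offsets
\[
A+qB+v,\qquad0\le q<Q,\quad0\le v<L.
\]
The $L$ segments with the same $q$ form \emph{run} $q$.

The \emph{lag} of a job is initially $0$.
After a segment finishes, the lag is its finishing time minus its anchor.
The next segment becomes ready at its own anchor plus the lag.
The lag never decreases, and it never exceeds the slack if the deadline is met.

\begin{lemma}\label{lem:trap}
Let a job with slack $\sigma$ be released at $r$ and meet its deadline, at any speed.
Suppose that it enters a stream $(A,L,B,Q)$ with lag at least $\sigma-L+1$.
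Let $t_q=r+A+\sigma+qB$.
Then, for all but at most $\sigma$ values of $q\in\{0,\dots,Q-1\}$, a whole stream segment is executed in $[t_q,t_q+3]$.
\end{lemma}

\begin{proof}
The lag grows by more than $1$ in at most $\sigma$ runs.
Consider any other run $q$.
Consecutive ready times in it differ by at most $2$, and each segment finishes within one time unit of becoming ready.
Its first segment is ready by $t_q$.
Its last segment is ready no earlier than $r+A+qB+(L-1)+(\sigma-L+1)=t_q$.
Hence some segment becomes ready in $[t_q,t_q+2]$ and finishes by $t_q+3$.
\end{proof}

As a first consequence, the bound of Theorem~\ref{thm:upper} is tight for the demand test.

\begin{thm}\label{thm:gap}
For every integer $K\ge1$, some constrained-deadline task set with at most $4^{K+1}$ segments per job passes the demand test, but needs speed at least $K/30$ even if all releases are known in advance.
\end{thm}

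\begin{proof}
For $k=1,\dots,K$, let $\sigma_k=2^k$ and $L_k=\sigma_k+1$.
Let $B=4\sigma_K$, $Q=2\sigma_K$, and $m=QL_K\le4^{K+1}$.
For each $k$, take $m$ tasks with slack $\sigma_k$ that consist of one stream $(0,L_k,B,Q)$.
All segments have WCET $1/(5m)$, and all minimum inter-arrival times are $QB$.
The deadlines $(Q-1)B+2\sigma_k$ are constrained.

Each total WCET is at most $1/5$.
We have $\sum_{k:\sigma_k\le t}L_k\le4\min\{t,\sigma_K\}$, so the total utilization is at most $1/5$.
An interval of length $t$ meets at most $t/B+2$ runs of a job.
The sum in Definition~\ref{def:test} is thus at most $(t+8t)/5$, and the test is passed.

Release one job of each task with slack $\sigma_k$ at time $\sigma_K-\sigma_k$.
Lemma~\ref{lem:trap} applies to all $Km$ jobs with the same times $t_q=\sigma_K+qB$.
Each job executes a segment in at least half of the intervals $[t_q,t_q+3]$.
One of these intervals therefore contains work at least $K/10$.
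\end{proof}

\subsection{The Task Set}\label{sec:construction}

The task sets of Theorem~\ref{thm:gap} are infeasible for large $K$, so they give no lower bound on the speedup factor.
We now shorten the runs, so that Lemma~\ref{lem:trap} applies only to jobs that have already lost some slack.
An initial collision forces the scheduler to decide which jobs lose it.
Only later releases reveal which jobs needed it.

Fix an integer speed $s\ge1$.
Define
\begin{gather*}
\kappa=336s,\qquad h=5\lceil\log\kappa\rceil,\qquad K=\kappa^2h,\\
N=\kappa K,\qquad R=4\kappa N,\qquad B=R^{K+1}.
\end{gather*}
Since $h\le\kappa$, we have $N\le\kappa^4$ and $1+\log N\le h$.
For each \emph{level} $k=1,\dots,K$, define
\begin{gather*}
E_k=R^k,\qquad\lambda_k=2\kappa E_k,\qquad\sigma_k=\lambda_k+3,\\
L_k=\sigma_k-6E_k+1,\qquad Q_k=R^{K+k}.
\end{gather*}
Finally, let $T=4\kappa Q_KB$ and $m=9T^3$.

There are $N$ \emph{patterns} $(k,a)$, with $1\le k\le K$ and $1\le a\le\kappa$.
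A pattern is a list of weighted elements at increasing integer offsets:
\begin{itemize}
\item an \emph{entry} of $E_k$ elements of weight $1$, at offsets $0,\dots,E_k-1$;
\item a stream $(3aQ_kB,\,L_k,\,B,\,Q_k)$ of elements of weight $1/(\kappa h)$;
\item one final element of weight $1/N$, at offset $T-\sigma_k$.
\end{itemize}
For each pattern we create $m$ identical tasks.
An element of weight $p$ becomes a segment with the same offset and WCET $p/(24m)$.
Every task has deadline and minimum inter-arrival time $T$.
A task of level $k$ thus has slack $\sigma_k$ and at most $T$ segments.

\subsection{Feasibility for All Releases}\label{sec:feasible}

We first treat one copy of each pattern, in discrete time.
A \emph{placement} of a level-$k$ pattern released at an integer $r$ gives its elements nondecreasing integer delays in $[0,\lambda_k]$.
An element occupies the unit slot numbered $r$ plus its offset plus its delay.

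\begin{lemma}\label{lem:placement}
For every subset of the patterns and all integer release times, there are placements such that every slot has total weight at most $3$.
\end{lemma}

\begin{proof}
\textbf{Clusters.}
The \emph{zone} of pattern $(k,a)$ released at $r$ is the set of slots
\[
r+(3aQ_k+q)B+v,\qquad0\le q<Q_k,\quad0\le v<2\lambda_k.
\]
Since $L_k\le\lambda_k$, the zone contains the stream in every placement.
Modulo $B$, it is the arc $r+[0,2\lambda_k)$.
In time, it lies within the \emph{lifetime} $[r,r+4\kappa Q_kB)$.

For level $k$, divide time into blocks of $2E_k$ slots.
Two level-$k$ patterns are \emph{rivals} if they are released in the same block.
Two patterns of any levels are \emph{adjacent} if they are rivals or their zones meet.
A \emph{$k$-cluster} is a connected component of this graph restricted to the levels $1,\dots,k$.

Adjacent patterns have intersecting arcs and intersecting lifetimes, and a cluster has at most $N$ members.
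Hence the union of the zones of a $(k-1)$-cluster has two properties:
\begin{itemize}
\item[(i)] modulo $B$, it lies in an arc of at most $2N\lambda_{k-1}=E_k$ residues;
\item[(ii)] it lies in a time interval of length at most $4\kappa NQ_{k-1}B=Q_kB$.
\end{itemize}

A level-$k$ pattern \emph{touches} a $(k-1)$-cluster if its zone meets the zone of a member.
Rivals have different values of $a$, so their zones are more than $2Q_kB-2E_k>Q_kB$ apart.
By~(ii), rivals never touch the same cluster.

The \emph{target} of a pattern is a cluster with the most members among those it touches, if there is any.
Among the level-$k$ patterns released in one block, we \emph{favor} one whose target is largest.
A missing target counts as size $0$.

\textbf{Entries.}
We place the entries by increasing level, with at most one entry element per slot.
Within level $k$, favored patterns go first.
Each takes $E_k$ free slots in the block after the block of its release.
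These exist because lower levels occupy at most $NE_{k-1}\le E_k$ slots.
Its delays are at most $4E_k$.
Every other pattern takes the first $E_k$ free slots from its release on.
Its delays are at most $(\kappa+1)E_k\le\lambda_k$.
The elements take their slots in increasing order, so the delays are nondecreasing.

\textbf{Streams and final elements.}
All final elements receive delay $\lambda_k$, and so do the streams of patterns that are not favored.
The stream of a favored pattern receives one common delay, either $4E_k$ or $\lambda_k$.
Modulo $B$, these two choices occupy the arcs
\[
r+[4E_k,\,\lambda_k+4-2E_k)\quad\text{and}\quad r+[\lambda_k,\,\lambda_k+L_k).
\]
The gaps between the arcs contain $2E_k-4$ and at least $B-2\lambda_k$ residues.
Both numbers are at least $E_k$.
By~(i), one of the two choices avoids all zones of the target, and we take that one.

\textbf{Counting.}
Suppose that the stream of a level-$k$ pattern $\pi$ shares a slot with the stream of a member of a $(k-1)$-cluster $X$.
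We claim that the $k$-cluster containing $X$ has at least $2|X|$ members.
Let $\pi^*$ be the favored pattern in the block of $\pi$.
As $\pi$ touches $X$, the pattern $\pi^*$ has a target $X^*$ with $|X^*|\ge|X|$.
If $\pi^*=\pi$, then $X^*\ne X$ because $\pi$ avoids its target.
Otherwise, $X^*\ne X$ because rivals touch different clusters.
The disjoint sets $X$ and $X^*$ are connected through $\pi$ and $\pi^*$, which proves the claim.

Now consider a slot that is used by streams of $c$ different levels, and follow the cluster of a lowest one of these patterns.
By the claim, its size at least doubles at each of the other $c-1$ levels.
Hence $c\le1+\log N\le h$.
Each level has at most $\kappa$ patterns, so the stream elements in the slot weigh at most $1$.
The entries contribute at most $1$, and so do the final elements.
\end{proof}

The $m$ tasks of one pattern can be released at different times.
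We handle this by averaging placements.

\begin{lemma}\label{lem:feasible}
The task set is feasible at unit speed.
\end{lemma}

\begin{proof}
Fix a legal release sequence.
Consider the jobs released in one \emph{epoch} $[zT,(z+1)T)$, $z\in\Zbb$.
There is at most one per task.

A random \emph{scenario} selects one of the $m$ tasks of each pattern, uniformly and independently.
If that task has a job released at $r$ in the epoch, the pattern is released at $\lceil r\rceil$.
Otherwise, the pattern is absent.
For every scenario, fix placements according to Lemma~\ref{lem:placement}.

Independently for each job, draw a scenario conditioned on selecting the task of that job.
Let $t_j$ be the slot of element $j$ of its pattern in that scenario.
Also draw an independent uniform $u\in\{0,\dots,T-1\}$ for the job.
Assign its segment $j$ to the \emph{microslot}
\[
\Bigl[t_j+\frac{u+j}{T},\ t_j+\frac{u+j+1}{T}\Bigr).
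\]
Consecutive microslots of a job are separated by $t_{j+1}-t_j$, which is at least the suspension time.
The last one ends by $\lceil r\rceil+(T-\sigma_k)+\lambda_k+2<r+T$.

Averaging the $m$ conditional distributions of one pattern recovers the distribution of a random scenario.
Hence, for every slot $t$, the segments with $t_j=t$ have expected total WCET at most $3/24=1/8$.
A given microslot can be reached from only two slots, and from each with probability at most $1/T$.
Its expected work is therefore at most $1/(4T)$.

This work is a sum of independent contributions in $[0,1/m]$, one per job.
Its variance is thus at most $1/(4Tm)$.
By Chebyshev's inequality, it exceeds $1/(2T)$ with probability at most $4T/m$.
The jobs of the epoch can use only $2T^2$ microslots, and $8T^3/m<1$.
So there is an outcome in which every microslot receives work at most $1/(2T)$.

Fix such an outcome for every epoch.
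Each microslot is used by at most two epochs, so all work assigned to it fits.
Executing every segment in its microslot gives the required schedule.
\end{proof}

\subsection{The Adversary}\label{sec:adversary}

The adversary always continues where the scheduler has given up slack.
This resembles the lower bound of Azar, Naor and Rom~\cite{anr} for online assignment.
The difficulty specific to sporadic tasks is that the task set must be feasible for \emph{all} releases, and Lemma~\ref{lem:feasible} has settled that.

\begin{thm}\label{thm:lower}
For every integer $s\ge1$, there is a feasible sporadic task set with implicit deadlines, a common minimum inter-arrival time, and $2^{O(s^2\log^2(2s))}$ segments per job, on which every online uniprocessor scheduler of speed $s$ can be forced to miss a deadline.
Consequently, on task sets with at most $M$ segments per job, every online scheduler has speedup factor $\Omega(\sqrt{\log M}/\log\log M)$.
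\end{thm}

\begin{proof}
Take the task set of Section~\ref{sec:construction}.
It is feasible by Lemma~\ref{lem:feasible}.
It has at most $T$ segments per job, and $\log T=O(K\log R)=O(s^2\log^2(2s))$.
Suppose that an online scheduler of speed $s$ meets all deadlines.

For $k=K,K-1,\dots,1$, the adversary releases one job of each of the $\kappa m$ tasks of level $k$ at a common time $r_k$.
It starts with $r_K=0$.
Call such a job \emph{late} if its entry is unfinished at time $r_k+7E_k$.
An entry needs work $E_k/(24m)$, so at most $168sm=\kappa m/2$ jobs are not late.
Hence some pattern $(k,a_k)$ has at least $m/2$ late jobs.
At time $r_k+7E_k$, the adversary observes $a_k$ and defines
\[
\begin{aligned}
z_k&=r_k+3a_kQ_kB+\sigma_k,\\
Z_k&=\{z_k+qB:0\le q<Q_k\}.
\end{aligned}
\]
If $k>1$, it sets $r_{k-1}=z_k-\sigma_{k-1}$, which lies in the future.
Then $z_{k-1}=z_k+3a_{k-1}Q_{k-1}B$.
Since $(3\kappa+1)Q_{k-1}\le Q_k$, we obtain $Z_1\subseteq Z_2\subseteq\dots\subseteq Z_K$.

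A late job of pattern $(k,a_k)$ enters its stream with lag at least $6E_k=\sigma_k-L_k+1$.
By Lemma~\ref{lem:trap}, it executes a stream segment in $[t,t+3]$ for all but at most $\sigma_K$ times $t\in Z_1$.
Since $|Z_1|=R^{K+1}\ge2\sigma_K$, it does so for at least half of them.
There are at least $Km/2$ such jobs.
For some $t\in Z_1$, the work executed in $[t,t+3]$ is therefore at least
\[
\frac{Km}{4}\cdot\frac{1}{24m\kappa h}=\frac{\kappa}{96}=3.5\,s.
\]
This exceeds the capacity $3s$, a contradiction.

For the last claim, choose the largest $s$ for which $T\le M$.
\end{proof}

The adversary chooses among finitely many release sequences.
A randomized scheduler thus misses a deadline with positive probability on one of them, so randomization gives no hard guarantee at speed $s$ either.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have studied sporadic segmented self-suspending tasks with constrained deadlines on a preemptive uniprocessor, where suspensions are not sped up.
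Static windows cost a speedup of $\Theta(M)$.
Giving each job its own windows, as Lin et al.\ do for periodic tasks, reduces this to $O(\log M)$, even when the windows are chosen online.
No online scheduler achieves a constant factor.

The exact order of the optimal factor, between $\sqrt{\log M}/\log\log M$ and $\log M$, remains open.
By Theorem~\ref{thm:gap}, a better upper bound needs a stronger necessary condition than the demand test.
It also remains to be seen whether a simplified planner improves on static windows for the small values of $M$ found in practice.

\end{document}
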